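# Submodular Flows with Bounded Integer Costs in Nearly Quadratically Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A submodular function on $n$ elements can be minimized with $O(n^2\log n)$ evaluations, whatever its values. For L$^\natural$-convex minimization and minimum cost submodular flows, the known value-independent bounds are larger by a factor of about $n$. This paper removes that factor. A real-valued L$^\natural$-convex function on $\{0,\dots,C\}^n$ is minimized with $O(n^2\log nC)$ evaluations. A minimum cost flow for a fully submodular function, finite real capacities, and integer costs of absolute value at most $C$ is found with $O(n^2(\log C+\log^2 n))$ evaluations. Function values and capacities are only added, subtracted, and compared.

The algorithms have deterministic polynomial-time versions, and Las Vegas versions with nearly cubic expected overhead. They rest on an elementary deterministic cutting plane method that uses a nearly linear number of cuts and a nearly cubic number of arithmetic operations.

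## 1 Introduction

Let $V$ be a set of $n\ge2$ elements. We call $f:2^V\to\mathbf R$ *submodular* when
$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y),\qquad \forall X,Y\subseteq V.$$
For an integer $C\ge1$, a function $g:\{0,\dots,C\}^V\to\mathbf R$ is *L$^\natural$-convex* [20] when
$$g(p)+g(q)\ge g\left(\left\lfloor \tfrac{p+q}2\right\rfloor\right)+g\left(\left\lceil \tfrac{p+q}2\right\rceil\right),\qquad\forall p,q .$$
The case $C=1$ is submodularity. Larger $C$ arises in the dual of the submodular flow problem of Edmonds and Giles [5], which contains minimum cost flow and weighted polymatroid intersection.

Iwata [13] combined a scaling scheme from submodular flows with the distance labels of Schrijver [21]. He obtained weakly polynomial, strongly polynomial, and fully combinatorial algorithms for submodular function minimization, with roughly $n^4$, $n^6$, and $n^8$ evaluations, respectively. Cutting plane methods have since lowered the first two figures [19, 16]. Ene and Nguyen [6] recently closed the gap between them, with a strongly polynomial algorithm that makes $O(n^2\log n)$ evaluations.

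For submodular flows a gap remains. Let $C$ bound the absolute values of the integer costs. If the capacities and function values are integers bounded by $M$, then $O(n^2\log nCM)$ evaluations suffice [19]. Bounds independent of $M$ go back to Cunningham and Frank [3], and Iwata–McCormick–Shigeno [15] use $O(n^4\log C)$ submodular minimizations. For the dual problem, as for any L$^\natural$-convex function, the scaling algorithm of Kolmogorov and Shioura [18] uses $O(n\log nC)$ submodular minimizations. Even with [6], this is a cubic number of evaluations.

We show that both problems can be solved at the cost of about one run of [6]. Write $\gamma$ for the time of an evaluation.

- An L$^\natural$-convex function can be minimized in $O(n^2\gamma\log nC+n^3\log^2 nC)$ expected time (Theorem 4.5).
- With finite capacities and integer costs, a minimum cost submodular flow can be found in $O((n^2\gamma+n^3\log nC)(\log C+\log^2n))$ expected time (Theorem 5.3).

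Both algorithms can be derandomized with the same evaluation bounds and polynomial overhead. Like the fully combinatorial algorithms of [13, 14], they never multiply or divide function values. For $C=1$ the evaluation bound in the first result is that of [6]. We do not remove the dependence on $\log C$, so the bounds are strongly polynomial only when $\log C$ is polynomial in $n$.

There are three ingredients. First, a subgradient taken away from all hyperplanes $z(u)-z(v)\in\mathbf Z$ and $z(u)\in\mathbf Z$ cuts off no point near a minimizer, with a margin that does not depend on $g$. If no such query point is available, the localization region is thin and two variables can be merged. Reducing the dimension along thin directions goes back to [11], and doing so without a restart appears in [16, 6].

The second ingredient is a cutting plane method that maintains only a least squares problem. Like Vaidya's method [22], it is analyzed through a determinant and leverage scores. It is deterministic and takes $O(n^3\log^2(n/r))$ arithmetic operations for accuracy $r$ (Theorem 4.4). To our knowledge, the earlier nearly cubic methods with a nearly linear number of cuts [19, 17] are all randomized.

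Third, we recover an exact flow from $O(\log n)$ dual solutions. This uses the girth-doubling argument of Fenner–Gurjar–Thierauf [7], applied adaptively as in [10] and to faces of polytopes as in [12].

Section 2 fixes notation. Section 3 presents the algorithm for L$^\natural$-convex functions, and Section 4 analyzes it. Section 5 treats submodular flows. Section 6 gives the derandomization and discusses limitations.

## 2 Preliminary

We refer to [9, 20] for the facts on submodular and L$^\natural$-convex functions stated here. We write $\chi_Y$ for the characteristic vector of $Y\subseteq V$ and put $y(Y)=\sum_{v\in Y}y(v)$. For a positive definite matrix $A$, let $\|z\|_A=(z^\top Az)^{1/2}$.

The *base polyhedron* of a submodular function with $f(\emptyset)=0$ is
$$\mathrm B(f)=\{y\in\mathbf R^V\mid y(V)=f(V),\ \forall Y\subseteq V: y(Y)\le f(Y)\}.$$
Put $\hat f(p)=\max\{\langle p,y\rangle\mid y\in \mathrm B(f)\}$. For any ordering of $V$ along which $p$ is nonincreasing, the greedy algorithm [4] returns a maximizer with $n$ evaluations.

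For an ordered partition $\mathcal P=(B_1,\dots,B_k)$ of $V$, put $P_j=B_1\cup\dots\cup B_j$ and
$$f_{\mathcal P}(X)=\sum_{j=1}^k\big[f(P_{j-1}\cup(X\cap B_j))-f(P_{j-1})\big].$$
This function is submodular, and $\mathrm B(f_{\mathcal P})$ is the face of $\mathrm B(f)$ on which every $P_j$ is tight. The greedy algorithm for $f_{\mathcal P}$ also takes $n$ evaluations of $f$. The maximizers of $\langle p,\cdot\rangle$ in $\mathrm B(f_{\mathcal P})$ form $\mathrm B(f_{\mathcal P'})$, where $\mathcal P'$ subdivides each block by decreasing values of $p$.

A *lattice simplex* is the convex hull of distinct integer vectors $p_0\le p_1\le\dots\le p_k\le p_0+\chi_V$. A *slope query* asks for the differences $g(p_j)-g(p_{j-1})$ along a lattice simplex. It costs at most $n+1$ evaluations.

**Theorem 2.1** ([20, Chapter 7]) *An L$^\natural$-convex function $g$ on $\{0,\dots,C\}^V$ extends to a convex function on $[0,C]^V$ that is affine on every lattice simplex in this box.*

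We denote the extension by $g$ as well. This is the only property of $g$ that we use.

We also need some linear algebra. If $A=\sum_i a_ia_i^\top$ is positive definite, the *leverage scores* $\sigma_i=a_i^\top A^{-1}a_i$ lie in $[0,1]$ and sum to $n$. Let $A'=A+c\,aa^\top$ and $s=a^\top A^{-1}a$, with $1+cs>0$. Then
$$\det A'=(1+cs)\det A,\qquad a^\top A'^{-1}a=\frac{s}{1+cs},\tag{2.1}$$
$$A^{-1}\preceq A'^{-1}\preceq \frac{A^{-1}}{1+cs}\quad\text{if } c\le0.\tag{2.2}$$

## 3 A cutting plane algorithm

Put $\beta=2^{-8}$ and $\varepsilon=2^{-24}$. Let $R$ be the least power of two with $R\ge c_0n^2C$, where $c_0\ge2^{10}$ is an absolute constant chosen in the proof of Theorem 4.5. Put $\delta=R^{-4}$ and $r=\delta/4n$. For the analysis we fix an integer minimizer $p^*$ of $g$ and the cube
$$Z=\{z\in\mathbf R^V\mid \|z-p^*\|_\infty\le r\}.$$

The algorithm keeps affine functions $t_i(z)=\langle a_i,z\rangle+b_i$ and multipliers $\mu_i\in[-\beta,\beta]$ for $i\in I$. Let $A=\sum_{i\in I}a_ia_i^\top$, with leverage scores $\sigma_i$. Initially $I=V$, $t_v(z)=z(v)/2C$, and $\mu_v=0$.

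The procedure $\mathsf{Split}(i)$ replaces $t_i$ by two copies of $t_i/2$, each with multiplier $\mu_i$. The procedure $\mathsf{Shrink}(i)$ is applicable when $|\mu_i|\ge3\beta/4$. It puts
$$t_i:=(1-\beta)t_i,\qquad \mu_i:=\frac{\mu_i-\beta\,\mathrm{sgn}\,\mu_i}{1-\beta},$$
after which $|\mu_i|\le\beta/3$.

The procedure $\mathsf{Center}$ repeatedly performs the first applicable of the following three actions.

- **(a)** If $\max_i\sigma_i>\varepsilon$, apply $\mathsf{Split}$ to an index attaining the maximum.
- **(b)** If $|\mu_i|\ge3\beta/4$ for some $i$, apply $\mathsf{Shrink}(i)$.
- **(c)** Compute the minimizer $x$ of $\sum_i(t_i(x)-\mu_i)^2$, and put $\psi=t(x)-\mu$, where $t=(t_i)_{i\in I}$. If $\|t(x)\|_\infty<3\beta/4$, put $\mu:=t(x)$ and return $x$. Otherwise, find by bisection a dyadic $\theta\in(0,1]$ with $3\beta/4\le\|\mu+\theta\psi\|_\infty\le\beta$, and put $\mu:=\mu+\theta\psi$.

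The returned point $x$ is called the *center*. At a center we have $\sigma_i\le\varepsilon$, $\mu_i=t_i(x)$, and $|\mu_i|<3\beta/4$ for all $i$.

The procedure $\mathsf{Cut}(h,q)$ is applied at a center $x$, with a vector $h\ne0$ and a point $q$. It multiplies $h$ by a power of two to obtain a vector $a$ with
$$\varepsilon/16<a^\top A^{-1}a\le\varepsilon/4,$$
and puts $\mu_i:=\mu_i-a_i^\top A^{-1}a$ for $i\in I$. Each multiplier changes by at most $\varepsilon/2$, and so stays in $[-\beta,\beta]$. Then the function $\langle a,z-q\rangle$ is added with multiplier $0$. The cut is *valid* if $\|q-x\|_A\le\sqrt\varepsilon$ and $\langle h,z-q\rangle\le0$ for all $z\in Z$.

The algorithm also records what it knows about $p^*$. We adjoin an element $0\notin V$, with the conventions $z(0)=0$ and $\chi_0=0$. The algorithm keeps a set $U\subseteq V$, a map $\pi:V\to U\cup\{0\}$ that is the identity on $U$, and a vector $o\in\mathbf Z^V$ such that
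$$p^*(w)=p^*(\pi(w))+o(w),\qquad\forall w\in V.\tag{3.1}$$
The *lift* $\tilde z$ of a vector $z$ is given by $\tilde z(w)=z(\pi(w))+o(w)$. A *pair vector* is a vector $\chi_u-\chi_v$ with distinct $u\in U$ and $v\in U\cup\{0\}$. We take one for each unordered pair, so there are at most $n^2$ of them. A point $q$ is *$\delta$-generic* if $\langle b,q\rangle$ is at distance at least $\delta$ from $\mathbf Z$ for every pair vector $b$.

The procedure $\mathsf{Merge}(u,v)$ computes the integer $k$ nearest to $x(u)-x(v)$. For every $w$ with $\pi(w)=u$, it puts $\pi(w):=v$ and $o(w):=o(w)+k$. It then deletes $u$ from $U$.

Let $G$ be the sum of $A$ and the identity matrix. The procedure $\mathsf{Perturb}(x)$ draws $\xi$ uniformly from $\{j/2n^2\mid j=0,\dots,2n^2-1\}^V$ until
$$q'=x+\frac{\sqrt\varepsilon}{2n}\,G^{-1}\xi$$
is $2\delta$-generic. It returns $q'$ rounded. Here and below, a point is rounded to multiples of $R^{-7}$.

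Finally, $\mathsf{Separate}(q)$ is applicable to a $\delta$-generic point $q$. If $\tilde q(w)>C$ for some $w$, it returns $h=\chi_{\pi(w)}$. If $\tilde q(w)<0$ for some $w$, it returns $h=-\chi_{\pi(w)}$. Otherwise, it lists $U=\{u_1,\dots,u_k\}$ by decreasing fractional part of $q$. For $j=0,\dots,k$, let $p_j$ be the lift of $\lfloor q\rfloor+\chi_{\{u_1,\dots,u_j\}}$. These points span a lattice simplex in $[0,C]^V$, and one slope query gives
$$y(u_j)=g(p_j)-g(p_{j-1}),\qquad j=1,\dots,k .$$
Put $y=0$ outside $U$. If $y=0$, the algorithm stops with the output $p_0$. Otherwise, the procedure returns the vector $h$ obtained from $Ky/\|y\|_\infty$ by rounding each entry toward zero to an integer. Here $K$ is the least power of two with $K\ge4nC/\delta$. By binary long division, each entry takes $O(\log K)$ additions, subtractions, and comparisons.

The whole algorithm runs as follows.

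**Step 0:** Initialize $t$ and $\mu$. Put $U:=V$, $\pi:=\mathrm{id}$, and $o:=0$.

**Step 1:** Put $x:=\mathsf{Center}$. If $x(v)>C+1$ or $x(v)<-1$ for some $v$, then put $h:=\chi_v$ or $h:=-\chi_v$, respectively, let $q$ be $x$ rounded, and go to Step 4.

**Step 2:** While some pair vector $b=\chi_u-\chi_v$ has $b^\top G^{-1}b<1/4R^2$, apply $\mathsf{Merge}(u,v)$. If $U=\emptyset$, stop with the output $o$.

**Step 3:** Put $q:=\mathsf{Perturb}(x)$ and $h:=\mathsf{Separate}(q)$.

**Step 4:** Apply $\mathsf{Cut}(h,q)$ and go to Step 1.

The next lemma is the reason why the magnitude of $g$ plays no role.

**Lemma 3.1** *Suppose that (3.1) holds and $q$ is $\delta$-generic. Then $\mathsf{Separate}(q)$ either outputs a minimizer of $g$ or returns $h\neq0$ with $\langle h,z-q\rangle\le0$ for all $z\in Z$.*

*Proof.* If $\tilde q(w)>C$, then $\pi(w)\ne0$ and $\tilde q(w)\ge C+\delta$. Hence $q(\pi(w))\ge p^*(\pi(w))+\delta$, and the claim follows from $r\le\delta$. The case $\tilde q(w)<0$ is symmetric.

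In the remaining case we have $\tilde q=\sum_{j=0}^k\lambda_jp_j$, where the $\lambda_j$ are the gaps between consecutive members of the list formed by $1$, the fractional parts, and $0$. Thus $\lambda_j\ge\delta$ for every $j$. The numbers $g(p_j)-g(p^*)$ are nonnegative, and each $y(u_j)$ is a difference of two of them. Therefore
$$g(\tilde q)-g(p^*)=\sum_j\lambda_j\big(g(p_j)-g(p^*)\big)\ge\delta\|y\|_\infty .$$
The function $z\mapsto g(\tilde z)$ is convex, and it is affine near $q$ with gradient $y$. Since $p^*$ is its own lift, we obtain
$$\langle y,p^*-q\rangle\le g(p^*)-g(\tilde q)\le-\delta\|y\|_\infty .$$
If $y=0$, this gives $g(p_0)=g(\tilde q)\le g(p^*)$. Otherwise, rounding changes each entry by less than one, and $|p^*(u)-q(u)|\le C$ for $u\in U$. Hence every $z\in Z$ satisfies
$$\langle h,z-q\rangle\le-K\delta+nC+nKr\le-K\delta/2 .\qquad■$$

**Lemma 3.2** *Suppose that (3.1) holds and the center $x$ found in Step 1 satisfies*
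$$\|z-x\|_A\le R/2,\qquad\forall z\in Z.\tag{3.2}$$
*Then the iteration preserves (3.1), and it ends with a minimizer of $g$ or with a valid cut. Each trial in $\mathsf{Perturb}$ succeeds with probability at least $1/2$.*

*Proof.* Applying (3.2) to $p^*\pm r\chi_v$ gives $\|\chi_v\|_A\le R/r$. Rounding therefore moves a point by at most $nR^{-6}/r=4n^2/R^2\le\sqrt\varepsilon/2$ in the $A$-norm. As $Z\subseteq[-r,C+r]^V$, a cut chosen in Step 1 is valid.

If Step 2 is reached, then $\|p^*-x\|_G\le R/2+\sqrt n(C+1)\le R$. A pair vector $b$ used by $\mathsf{Merge}$ thus has $|\langle b,p^*-x\rangle|<1/2$. Hence $k=\langle b,p^*\rangle$, and (3.1) is preserved. In particular, $o=p^*$ if $U=\emptyset$.

In Step 3, all eigenvalues of $G$ are at least one, so $\|q'-x\|_2\le\|q'-x\|_G\le\sqrt\varepsilon/2$. Fix a pair vector $b$. Over all choices of $\xi$, at most one integer can be within $2\delta$ of $\langle b,q'\rangle$. Since $b^\top G^{-1}b\ge1/4R^2$, some entry of $G^{-1}b$ has absolute value at least $1/8R^2$. Fix all entries of $\xi$ except the corresponding one. The $2n^2$ possible values of $\langle b,q'\rangle$ are then spaced at least $2^{-17}/(n^3R^2)>4\delta$ apart, so at most one of them is bad. Summing over pair vectors, we see that a trial fails with probability at most $1/2$.

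The rounded point $q$ is $\delta$-generic and has $\|q-x\|_A\le\sqrt\varepsilon$. Lemma 3.1 completes the proof. ■

## 4 Complexity

The first three lemmas concern only $\mathsf{Center}$ and $\mathsf{Cut}$. In them, $Z$ may be any cube of radius $r\le1$ in $[-1,C+1]^V$, and all cuts made so far are assumed to be valid. Let $N$, $S$, and $F$ denote the numbers of applications of $\mathsf{Cut}$, $\mathsf{Split}$, and $\mathsf{Shrink}$ so far. Let $W$ be the sum, over all applications of $\mathsf{Split}$, of the leverage score of the index that was split. Since $\beta$ and $\varepsilon$ are fixed, all constants in the $O$-notation are absolute.

**Lemma 4.1** *At any time, $\varepsilon S\le W\le30\beta\varepsilon F+O(n)$.*

*Proof.* The first inequality follows from the condition in (a). For the second, put
$$\omega(\sigma)=\sigma\max\{0,\ln(4\sigma/\varepsilon)\},\qquad H=\sum_{i\in I}\omega(\sigma_i).$$
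The function $\omega$ is nonnegative and nondecreasing. For $\sigma\ge\varepsilon/4$, its slope on $[0,\sigma]$ is at most $1+\ln(4\sigma/\varepsilon)$. Initially $H=O(n)$.

A $\mathsf{Cut}$ does not increase $H$, since no old score increases and the new score is at most $\varepsilon/4$.

Before a $\mathsf{Shrink}$, all scores are at most $\varepsilon$. By (2.1) and (2.2) with $c=(1-\beta)^2-1\ge-2\beta$, the score of the shrunk index decreases by at most $2\beta\varepsilon$. The other scores do not decrease, gain this amount in total, and stay at most $\varepsilon/(1-2\beta\varepsilon)$. The slope of $\omega$ in this range is less than $5/2$. Hence $H$ increases by at most $5\beta\varepsilon$.

Consider a $\mathsf{Split}$ of an index with score $\sigma$, and put $\alpha=1-\sigma/2$. We use (2.1) and (2.2) with $c=-1/2$. Each new index has score $\sigma/4\alpha>\varepsilon/4$. The other scores do not decrease and gain $\sigma-\sigma/2\alpha$ in total. Since $\sigma$ was the maximum, they stay at most $\sigma/\alpha$. With $L=\ln(4\sigma/\varepsilon)$, the change in $H$ is therefore at most
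$$\frac{\sigma}{2\alpha}(L-\ln4\alpha)-\sigma L+\Big(\sigma-\frac\sigma{2\alpha}\Big)(1+L-\ln\alpha)=\sigma\Big(1-\ln\alpha-\frac{1+\ln4}{2\alpha}\Big).$$
As $1-\ln\alpha\le1/\alpha$, this is at most $\sigma(1-\ln4)/2\alpha\le-\sigma/6$.

Altogether, $0\le H\le O(n)+5\beta\varepsilon F-W/6$. ■

**Lemma 4.2** *At any time, $F\le10\varepsilon N/\beta^2+O(n)$, and $\sum_i|t_i(z)|=O(n+N)$ for every $z\in Z$.*

*Proof.* We maintain a real number $\kappa$, initially zero, and study
$$\Lambda(z)=\kappa+\sum_{i\in I}\big(|t_i(z)|-\mu_it_i(z)\big),\qquad E=\tfrac12\|\mu\|_2^2-\kappa .$$
Initially $\Lambda\le n$ on $Z$ and $E=0$. We check that no operation increases $\Lambda$ on $Z$, and record its effect on $E$.

A $\mathsf{Split}$ leaves $\kappa$ and $\Lambda$ unchanged and increases $E$ by at most $\beta^2/2$.

A $\mathsf{Shrink}(i)$ leaves $\kappa$ unchanged and decreases $\Lambda$ by $\beta(|t_i|-t_i\,\mathrm{sgn}\,\mu_i)\ge0$. It decreases $E$ by at least $(9/16-1/9)\beta^2/2\ge\beta^2/5$.

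Action (c) replaces $\mu$ by $\mu+\theta\psi$ with $0<\theta\le1$. The normal equations read $\sum_i\psi_ia_i=0$. Hence $\langle\psi,t(z)\rangle$ is independent of $z$ and equals $\langle\psi,\mu+\psi\rangle$. We add $\theta$ times this number to $\kappa$. Then $\Lambda$ is unchanged, and $E$ changes by $-(\theta-\theta^2/2)\|\psi\|_2^2\le0$.

For a $\mathsf{Cut}$, write $\tau(z)=\langle a,z-q\rangle$, $s=a^\top A^{-1}a$, and $\nu_i=a_i^\top A^{-1}a$. Then $\sum_i\nu_ia_i=a$ and $\|\nu\|_2^2=s$. Since $\mu=t(x)$, we have
$$\langle\nu,t(z)\rangle=\tau(z)-\tau(x)+\langle\nu,\mu\rangle .$$
We add $\tau(x)-\langle\nu,\mu\rangle$ to $\kappa$. Then $\Lambda$ increases by $|\tau|+\tau$, which vanishes on $Z$. The change in $E$ is $s/2-\tau(x)$. This is at most $\varepsilon$, because $|\tau(x)|\le\sqrt s\,\|q-x\|_A\le\varepsilon/2$.

For $z\in Z$ we now have $0\le(1-\beta)\sum_i|t_i(z)|\le n-\kappa\le n+E$. By Lemma 4.1 and $15\beta\le1/10$,
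$$-n\le E\le\varepsilon N+\frac{\beta^2}2S-\frac{\beta^2}5F\le\varepsilon N-\frac{\beta^2}{10}F+O(n).$$
Both claims follow. ■

Every action (c) that does not return is followed by a $\mathsf{Shrink}$. Thus $\mathsf{Center}$ terminates, and both the total number of actions and $|I|$ are $O(n+N)$.

**Lemma 4.3** *At every center $x$, we have $N=O(n\log(nC/r))$, and $\|z-x\|_A=O(n+N)$ for all $z\in Z$.*

*Proof.* Lemma 4.2 gives
$$\|z-x\|_A=\|t(z)-t(x)\|_2\le\sum_i|t_i(z)|+\beta|I|=O(n+N).$$
Hence $\|\chi_v\|_A=O((n+N)/r)$ for every $v$. Initially $\det A=(2C)^{-2n}$. By Hadamard's inequality, $\ln\det A$ has increased by at most $2n\ln(C(n+N)/r)+O(n)$.

On the other hand, by (2.1), a $\mathsf{Cut}$ increases $\ln\det A$ by at least $\varepsilon/32$. A $\mathsf{Shrink}$ decreases it by at most $3\beta\varepsilon$, and a $\mathsf{Split}$ at score $\sigma$ by at most $\sigma$. By Lemmas 4.1 and 4.2, the net increase is at least
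$$\frac{\varepsilon N}{32}-33\beta\varepsilon F-O(n)\ \ge\ \Big(\frac1{32}-\frac{330\varepsilon}{\beta}\Big)\varepsilon N-O(n)\ \ge\ \frac{\varepsilon N}{64}-O(n).$$
Thus $N/n=O(\log(nC/r)+\log(1+N/n))$, which implies the bound on $N$. ■

The matrices $A^{-1}$ and $G^{-1}$ and all leverage scores can be maintained by the Sherman–Morrison formula. Each action or cut then takes $O(n|I|)$ arithmetic operations, apart from two searches.

The bisection in (c) has $O(\log(n+N))$ steps of cost $O(|I|)$, since $\|\psi\|_2\le\|t(z)-\mu\|_2=O(n+N)$ for $z\in Z$. Alternatively, one scan finds the first index to reach $\pm3\beta/4$ and the first to reach $\pm\beta$, after which each step costs $O(1)$. In $\mathsf{Cut}$, the exponent of two is found by repeated doubling or halving. For $\|h\|_\infty=1$ this takes $O(n+N+\log(C/r))$ steps, because $\|\chi_v\|_A=O((n+N)/r)$ and no action reduces $A$ below $A/2$.

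Hence $\mathsf{Center}$ and $\mathsf{Cut}$ perform $O(n^3\log^2(nC/r))$ operations in total. Taking $C=1$ and $q=x$, we obtain a general cutting plane method.

**Theorem 4.4** *Let $Q\subseteq[0,1]^n$ be a convex set that contains an $\ell_\infty$-ball of radius $r$. Suppose that an oracle, given $x$, either reports $x\in Q$ or returns $h\ne0$ with $\langle h,z-x\rangle\le0$ on $Q$. Then a point of $Q$ can be found deterministically with $O(n\log(n/r))$ oracle calls and $O(n^3\log^2(n/r))$ arithmetic operations.* ■

We return to the algorithm of Section 3.

**Theorem 4.5** *The algorithm finds a minimizer of an L$^\natural$-convex function $g:\{0,\dots,C\}^V\to\mathbf R$ with $O(n\log nC)$ slope queries, and hence with $O(n^2\log nC)$ evaluations. It applies $O(n^2\log^2nC)$ additions, subtractions, and comparisons to function values. All other work consists of an expected $O(n^3\log^2nC)$ operations on rational numbers whose length is polynomial in $n$ and $\log C$.*

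*Proof.* We have $\log(nC/r)=O(\log R)$. As long as all cuts are valid, Lemma 4.3 gives $\|z-x\|_A=O(n\log R)$ on $Z$, with a constant independent of $c_0$. Since $n\le\sqrt{R/c_0}$, this is at most $R/2$ for a sufficiently large absolute constant $c_0$. By Lemma 3.2 and induction, every cut is valid and the output is a minimizer. Lemma 4.3 bounds the number of iterations by $O(n\log nC)$.

In each iteration, Step 2 and $\mathsf{Perturb}$ take $O(n^2)$ expected operations, and $\mathsf{Separate}$ takes $O(n\log nC)$. Rounding can be done by bisection within the latter bound. Together with the count for $\mathsf{Center}$ and $\mathsf{Cut}$, this gives the stated numbers of operations.

It remains to bound the lengths. The vectors $h$ and $q$ have entries of $O(\log nC)$ bits. Each $t_i$ is an initial function or a function $\langle h,z-q\rangle$, multiplied by powers of $2$ and $1-\beta$ with exponents $O(n\log nC)$.

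The vector $\sum_i\mu_ia_i$ is unchanged by $\mathsf{Split}$ and (c). It changes by $\pm\beta a_i$ in $\mathsf{Shrink}(i)$ and by $-a$ in $\mathsf{Cut}$, so it has polynomial length. This vector and the $t_i$ determine $x$ in (c) through the normal equations. Hence $x$ and $t(x)$ have polynomial length.

Finally, $\mu$ is reset to $t(x)$ at each center. Between two centers it undergoes polynomially many updates, each of which adds a polynomial amount to its length. ■

## 5 Submodular flows

Let $D=(V,\mathcal A)$ be a directed graph with $m$ arcs, without loops or parallel arcs. Each arc $e$ has real bounds $\underline\varphi(e)\le\overline\varphi(e)$ and an integer cost $c(e)$ with $|c(e)|\le C$. Let $f:2^V\to\mathbf R$ be submodular with $f(\emptyset)=f(V)=0$. For $\varphi\in\mathbf R^{\mathcal A}$, let $\partial\varphi(v)$ be the outflow minus the inflow at $v$. A *submodular flow* is a vector $\varphi$ with $\underline\varphi\le\varphi\le\overline\varphi$ and $\partial\varphi\in\mathrm B(f)$. We seek one that minimizes $\langle c,\varphi\rangle$.

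For $p\in\mathbf R^V$ and $e=(u,v)$, put $c_p(e)=c(e)+p(u)-p(v)$, and define
$$g(p)=\hat f(p)-\sum_{e\in\mathcal A}\min\{\underline\varphi(e)c_p(e),\ \overline\varphi(e)c_p(e)\}.$$
Every submodular flow satisfies $\langle c,\varphi\rangle=\langle c_p,\varphi\rangle-\langle p,\partial\varphi\rangle\ge-g(p)$. If a submodular flow exists, linear programming duality shows that the minimum cost is $-\min g$. Hence, for any minimizer $p$ of $g$, a submodular flow is optimal if and only if
$$\langle p,\partial\varphi\rangle=\hat f(p),\qquad c_p(e)>0\Rightarrow\varphi(e)=\underline\varphi(e),\qquad c_p(e)<0\Rightarrow\varphi(e)=\overline\varphi(e).\tag{5.1}$$

**Lemma 5.1** *If a submodular flow exists, a minimizer of $g$ over $\mathbf R^V$ can be found with $O(n\log nC)$ applications of the greedy algorithm and an expected $O(n^3\log^2nC)$ further operations. The existence of a submodular flow can be tested within the same bounds.*

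*Proof.* The function $g$ is convex and invariant under adding multiples of $\chi_V$. It is affine on each closed cell of the arrangement of the hyperplanes $p(u)=p(v)$ and $c_p(e)=0$. Modulo $\chi_V$ the cells are pointed, so the minimum is attained at a vertex of the arrangement. A vertex is determined by equations $p(u)-p(v)=k$ along a spanning tree, with integers $|k|\le C$. Thus $g$ has a minimizer in $\{0,\dots,nC\}^V$.

On a lattice simplex, each difference $p(u)-p(v)$ stays between two consecutive integers. The simplex therefore lies in every closed cell that contains its barycenter, and $g$ has the property in Theorem 2.1.

To answer a slope query, let $y$ be the greedy base for the barycenter. Let $\varphi(e)$ be the lower bound if $c_p(e)>0$ at the barycenter, and the upper bound otherwise. Then $g(p)=\langle y-\partial\varphi,p\rangle-\langle c,\varphi\rangle$ on the simplex. So a slope query takes one greedy computation and $O(m+n)$ additions and subtractions of data. Now apply Theorem 4.5 with $nC$ in place of $C$.

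For the last claim, put $c=0$. By duality, a submodular flow exists if and only if $g\ge0$. As $g$ is then positively homogeneous, it suffices to minimize it over $\{0,1\}^V$. ■

An optimal potential need not determine a flow, so we apply Lemma 5.1 repeatedly. We keep an ordered partition $\mathcal P$ of $V$ and a set of *free* arcs. Each of the other arcs is fixed at one of its bounds. The *current problem* is the submodular flow problem for $f_{\mathcal P}$ with these arcs fixed. Initially $\mathcal P=(V)$ and all arcs are free.

The procedure $\mathsf{Refine}(c')$ computes an optimal potential $p$ for the current problem with costs $c'$. It subdivides each block of $\mathcal P$ by decreasing values of $p$, and fixes each free arc with $c'_p(e)\ne0$ as in (5.1). The feasible flows of the new problem are exactly the $c'$-optimal flows of the old one.

Let $\Gamma$ be the undirected multigraph whose vertices are the blocks of $\mathcal P$ and whose edges are the free arcs. Loops count as cycles. The *cost* of a cycle is the sum of $\pm c'(e)$ over its edges, with signs given by the direction of traversal. After $\mathsf{Refine}(c')$, every cycle of $\Gamma$ has cost zero, because $c'_p$ vanishes on the free arcs and $p$ is constant on each block.

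The following count is adapted from [7].

**Lemma 5.2** *If every cycle of $\Gamma$ has at least $\rho$ edges, then at most $(2m)^4$ cycles have fewer than $2\rho$ edges.*

*Proof.* Traverse a cycle of length $\ell$ with $4\le\ell<2\rho$. Mark four edges so that each path between consecutive marked edges has at most $\lceil(\ell-4)/4\rceil<\rho/2$ edges. Two vertices are joined by at most one path with fewer than $\rho/2$ edges. Hence the list of the four directed edges determines the cycle. A cycle with $\ell\le3$ is determined by listing its edges with repetitions. ■

The algorithm first tests feasibility and applies $\mathsf{Refine}(c)$. Then, as long as $\Gamma$ has a cycle, it draws $c'$ uniformly from $\{1,\dots,2(2m)^4\}^{\mathcal A}$ and applies $\mathsf{Refine}(c')$. When $\Gamma$ is a forest, it solves the equations
$$\partial\varphi(B_j)=f(P_j)-f(P_{j-1}),\qquad B_j\in\mathcal P,$$
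for the free arcs by removing leaves one at a time.

**Theorem 5.3** *Given a real-valued submodular function on $2^V$, finite real bounds, and integer costs of absolute value at most $C$, the algorithm finds a minimum cost submodular flow or reports that none exists. Its expected running time is*
$$O\big((n^2\gamma+n^3\log nC)(\log C+\log^2n)\big).$$
*Function values and bounds are only added, subtracted, and compared.*

*Proof.* After $\mathsf{Refine}(c)$, the current problem always has a feasible flow, and all its feasible flows are optimal for $c$. Each of them satisfies the final equations, which have at most one solution when $\Gamma$ is a forest. Thus the output is optimal.

Suppose that $\Gamma$ has girth $\rho$ before a round. A given cycle has $c'$-cost zero with probability at most $1/(2(2m)^4)$. By Lemma 5.2, with probability at least $1/2$, all cycles with fewer than $2\rho$ edges have nonzero cost.

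A cycle of the new graph is a closed trail in the old one, and hence an edge-disjoint union of old cycles. So the girth never decreases. A new cycle with fewer than $2\rho$ edges must be a single old cycle, and its cost is zero. Therefore the girth is at least doubled with probability at least $1/2$, and the expected number of rounds is $O(\log n)$.

By Lemma 5.1, $\mathsf{Refine}(c)$ takes $O(n^2\gamma\log nC+n^3\log^2nC)$ expected time. The later costs are polynomial in $n$, so each later round takes $O(n^2\gamma\log n+n^3\log^2n)$. ■

## 6 Discussions

Random choices occur in two places, and both can be removed.

For $\mathsf{Perturb}$ we follow Bang's proof of the plank theorem [1]. For each pair vector $b$, choose a power of two $\rho_b$ such that $w_b=b/\rho_b$ has $1\le w_b^\top G^{-1}w_b\le4$. After Step 2 we have $\rho_b\ge1/4R$. Let $k_b$ be the integer nearest to $\langle b,x\rangle$, and put
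$$\eta=\frac{\sqrt\varepsilon}{4n^2},\qquad d_b=\frac{\langle b,x\rangle-k_b}{\eta\rho_b}.$$
For signs $s_b=\pm1$, define
$$z=G^{-1}\sum_bs_bw_b,\qquad \Phi=\|z\|_G^2+2\sum_bs_bd_b .$$
Start with signs that maximize $\sum_b s_bd_b$. While $|\langle w_b,z\rangle+d_b|<1/2$ for some $b$, flip $s_b$. A flip increases $\Phi$ by
$$4w_b^\top G^{-1}w_b-4s_b(\langle w_b,z\rangle+d_b)\ge2 .$$
Since $\|z\|_G\le2n^2$, there are at most $2n^4$ flips. At the end, $q'=x+\eta z$ satisfies $\|q'-x\|_G\le\sqrt\varepsilon/2$ and $|\langle b,q'\rangle-k_b|\ge\eta/8R\ge2\delta$ for every $b$. All other integers are at distance at least $1/4$ from $\langle b,q'\rangle$. Hence $q'$ has the properties used in Lemma 3.2.

For the costs $c'$, the proof of Lemma 5.2 lists the short cycles in polynomial time. Choose the costs one arc at a time. Each listed cycle forbids at most one value for its last arc, so a permitted value in $\{1,\dots,2(2m)^4\}$ always exists. Every round then at least doubles the girth. We have proved the following.

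**Corollary 6.1** *The problems of Theorems 4.5 and 5.3 can be solved deterministically with $O(n^2\log nC)$ and $O(n^2(\log C+\log^2n))$ evaluations, respectively, and a number of further operations polynomial in $n$ and $\log C$.* ■

The auxiliary rational numbers have polynomial length, so their arithmetic can be simulated by polynomially many additions, subtractions, and comparisons. When $\log C$ is polynomial in $n$, the deterministic algorithms are therefore fully combinatorial in the sense of [14]. The case $c=0$ finds a feasible submodular flow, and in particular a common base of two polymatroids, with $O(n^2\log^2n)$ evaluations.

Algorithms that see only subgradients of the Lovász extension need $\Omega(n)$ of them, even for $C=1$ [2]. Thus the number of slope queries in Theorem 4.5 is within a factor $O(\log nC)$ of the best possible for such algorithms. We do not claim that the number of evaluations is optimal. The constants in Section 3 were chosen to shorten the proofs and are not meant to be practical.

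Two restrictions remain. We have assumed that $f$ is submodular on all of $2^V$, whereas the original model of [5] allows crossing families. The bounds also contain $\log C$. The preprocessing of Frank and Tardos [8] makes $\log C$ polynomial in $n$, but the evaluation bound is then far from quadratic. We do not know whether a nearly quadratic number of evaluations suffices for arbitrary real costs.

## References

[1] T. BANG, *A solution of the "plank problem"*, Proc. Amer. Math. Soc., 2 (1951), 990–993.

[2] D. CHAKRABARTY, Y. T. LEE, A. SIDFORD, AND S. C. WONG, *Subquadratic submodular function minimization*, Proc. STOC, 2017.

[3] W. H. CUNNINGHAM AND A. FRANK, *A primal-dual algorithm for submodular flows*, Math. Oper. Res., 10 (1985), 251–262.

[4] J. EDMONDS, *Submodular functions, matroids, and certain polyhedra*, Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

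[5] J. EDMONDS AND R. GILES, *A min-max relation for submodular functions on graphs*, Ann. Discrete Math., 1 (1977), 185–204.

[6] A. ENE AND H. L. NGUYEN, *A faster strongly polynomial time algorithm for submodular function minimization*, arXiv:2610.25403, 2026.

[7] S. FENNER, R. GURJAR, AND T. THIERAUF, *Bipartite perfect matching is in quasi-NC*, Proc. STOC, 2016.

[8] A. FRANK AND É. TARDOS, *An application of simultaneous Diophantine approximation in combinatorial optimization*, Combinatorica, 7 (1987), 49–65.

[9] S. FUJISHIGE, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

[10] S. GOLDWASSER AND O. GROSSMAN, *Bipartite perfect matching in pseudo-deterministic NC*, Proc. ICALP, 2017.

[11] M. GRÖTSCHEL, L. LOVÁSZ, AND A. SCHRIJVER, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, 1988.

[12] R. GURJAR AND T. THIERAUF, *Linear matroid intersection is in quasi-NC*, Proc. STOC, 2017.

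[13] S. IWATA, *A faster scaling algorithm for minimizing submodular functions*, SIAM J. Comput., 32 (2003), 833–840.

[14] S. IWATA, *A fully combinatorial algorithm for submodular function minimization*, J. Combin. Theory, Ser. B, 84 (2002), 203–212.

[15] S. IWATA, S. T. MCCORMICK, AND M. SHIGENO, *A fast cost scaling algorithm for submodular flow*, Inform. Process. Lett., 74 (2000), 123–128.

[16] H. JIANG, *Minimizing convex functions with rational minimizers*, J. ACM, 70 (2023).

[17] H. JIANG, Y. T. LEE, Z. SONG, AND S. C. WONG, *An improved cutting plane method for convex optimization, convex-concave games, and its applications*, Proc. STOC, 2020.

[18] V. KOLMOGOROV AND A. SHIOURA, *New algorithms for convex cost tension problem with application to computer vision*, Discrete Optim., 6 (2009), 378–393.

[19] Y. T. LEE, A. SIDFORD, AND S. C. WONG, *A faster cutting plane method and its implications for combinatorial and convex optimization*, Proc. FOCS, 2015.

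[20] K. MUROTA, *Discrete Convex Analysis*, SIAM, 2003.

[21] A. SCHRIJVER, *A combinatorial algorithm minimizing submodular functions in strongly polynomial time*, J. Combin. Theory, Ser. B, 80 (2000), 346–355.

[22] P. M. VAIDYA, *A new algorithm for minimizing convex functions over convex sets*, Math. Programming, 73 (1996), 291–341.
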